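# Optimal Auctions with Almost One Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bidders a truthful digital good auction must price differently from the rest. Take $n$ bidders with values in $\{1,h\}$, where $2\le h\le n^{1-\gamma}$ for a fixed $\gamma>0$. We show that a deterministic auction with the optimal additive loss $O(\sqrt{nh})$ can offer one price to all but $O(\sqrt{nh\log n})$ bidders on every bid vector, and that this order of exceptions is necessary. For a random auction, $\lceil\sqrt{n/h}\rceil$ exceptions suffice. For arbitrary bids in $[0,h]$ and $d$ exceptions, where $n^\gamma\le d\le\sqrt n$, the optimal deterministic loss is $\Theta(hn\log n/d)$. The upper bounds are existence results, and we do not claim polynomial running time.

## 1 Introduction

Suppose that a concert is streamed to a million subscribers, and that the fee is set by an auction. The seller would like to announce a single fee. She may be able to live with a few thousand subscribers whose fee differs from the announced one. She can hardly charge half of the audience one fee and the other half another.

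Competitive analysis of digital good auctions [11] compares a truthful auction with the best fixed price, but lets the auction give every bidder a price of its own. With this freedom the problem is well understood. Chen, Gravin and Lu [6] found the optimal competitive ratio of random auctions. Aggarwal et al. [1] derandomized auctions by means of hat guessing games, and Ben-Zwi, Newman and Wolfovitz [5] did so with asymptotically no loss of revenue.

For *bi-valued* auctions, in which each of $n$ bids is $1$ or $h$, Ben-Zwi and Newman [4] showed that the optimal additive loss is $\Theta(\sqrt{nh})$, for deterministic and random auctions alike. They point out that their auction departs from plain optimal pricing only when the two fixed prices earn nearly the same. On some of those bid vectors, however, it offers each price to about half of the bidders. We ask how much of this discrimination is needed.

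The closest earlier work is by Goldberg and Hartline [10]. They proved that no truthful auction with a constant competitive ratio is *envy-free*, that is, always sells at a single price. They then obtained competitive auctions by allowing either truthfulness or envy-freeness to fail with small probability. McSherry and Talwar [13] also keep a single price, at the cost of approximate truthfulness. These relaxations rely on coin tosses. We keep exact truthfulness and bound, on every bid vector, the number of *exceptions*, the bidders who are not offered the common price. To our knowledge this quantity has not been studied.

### 1.1 Our Results

Let $2\le h\le n^{1-\gamma}$ for a fixed $\gamma>0$. We prove that a deterministic bi-valued auction with loss $O(\sqrt{nh})$ needs $\Omega(\sqrt{nh\log n})$ exceptions, and that $O(\sqrt{nh\log n})$ suffice (Theorem 3.1). Thus the optimal revenue of [4] is attainable while all but a vanishing fraction of the bidders see the same price. A random auction attains it with $\lceil\sqrt{n/h}\rceil$ exceptions. Derandomization, which is free in terms of revenue, therefore multiplies the number of exceptions by $\Omega(h\sqrt{\log n})$.

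We then treat arbitrary bids in $[0,h]$ (Theorem 4.1). With $d$ exceptions, $n^\gamma\le d\le\sqrt n$, the optimal deterministic loss is $\Theta(hn\log n/d)$. For a loss of $\varepsilon hn$, with $\varepsilon$ a small constant, $O(\log^2n/\log\log n)$ exceptions suffice and $\Omega(\log n)$ are necessary.

Unlike the auction of [4], our deterministic auctions come from the probabilistic method and are not shown to be efficient. The lower bounds hold regardless of running time.

### 1.2 Counting Exceptions

As in hat guessing [1, 8], view bi-valued bid vectors as vertices of a cube. If the common price differs at the two ends of an edge, then the bidder whose bid changes is an exception at one of them. We therefore need an approximate threshold function whose boundary edges can be charged to their ends, with few charges per vertex. In other words, its sensitivity graph should have small degeneracy, a measure used for other purposes in [9].

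Random conjunctions in the style of Ajtai [2] and Talagrand [14] give the right price with high probability, but they always err somewhere. We correct the errors recursively, and show that a bid vector pays for only a few of the corrections it passes through. The proof uses a rank that resembles the decision tree rank of Ehrenfeucht and Haussler [7]. The idea of letting bids replace coins, which we use in the last step, goes back to [1].

## 2 Preliminaries

For a bid vector $b$, let $b_{-i}$ be $b$ with the $i$th bid hidden. A *completion* of $b_{-i}$ is a bid vector $y$ with $y_{-i}=b_{-i}$. A deterministic auction offers bidder $i$ a price determined by $i$ and $b_{-i}$, and the bidder pays this price if it is at most $b_i$. Truthful auctions are equivalent to auctions of this form [11]. A random auction is a distribution over deterministic ones.

**Definition 1 (Loss).** Let $OPT(b)=\max_p\, p\cdot|\{i:b_i\ge p\}|$. The *loss on $b$* is $OPT(b)$ minus the (expected) revenue on $b$. The *loss* of the auction is the maximum over $b$.

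**Definition 2 (Exceptions).** A deterministic auction has *at most $d$ exceptions* if for every $b$ there is a *common price* $P(b)$ that is offered to all but at most $d$ bidders. For a random auction we require this for every outcome of the coins.

In the bi-valued setting a bidder is *high* if it bids $h$ and *low* if it bids $1$. Let $n_h(b)$ be the number of high bidders, and call $\Delta(b)=h\,n_h(b)-n$ the *excess* of $b$. The fixed prices $1$ and $h$ earn $n$ and $n+\Delta$. So $OPT=n+\Delta^+$, where $a^+=\max\{a,0\}$.

Throughout, $n$ is sufficiently large and hidden constants depend only on $\gamma$. We use the following form of the Beck–Fiala theorem.

**Rounding Theorem** [3, 12]. *If every column of a real matrix $G$ has $\ell_1$ norm at most $h$, then for every $p\in[0,1]^N$ there is $\chi\in\{0,1\}^N$ with $\|G(p-\chi)\|_\infty\le h$.*

## 3 Bi-valued Auctions

**Theorem 3.1.** *Fix $0<\gamma<1$ and let $2\le h\le n^{1-\gamma}$. For $n$ bidders with values in $\{1,h\}$:*

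1. *Some random auction has loss $O(\sqrt{nh})$ and at most $\lceil\sqrt{n/h}\rceil$ exceptions.*
2. *Some deterministic auction has loss $O(\sqrt{nh})$ and $O(\sqrt{nh\log n})$ exceptions.*
3. *Every deterministic auction with loss $L$ and at most $d$ exceptions satisfies $L+d=\Omega(\sqrt{nh\log n})$.*

We prove the upper bounds in Section 3.1 and the lower bound in Section 3.2.

### 3.1 An Auction

A *term* is a conjunction of conditions, each of which concerns a single bid. The bidders it mentions are its *members*. A *random high term of width $w$* picks $w$ bidders uniformly and independently and requires that all be high. Random low terms are defined likewise.

#### 3.1.1 A Random Auction

Let $w=\lceil\sqrt{n/h}\rceil$. Draw a Poisson number, with mean $h^w$, of random high terms of width $w$. Offer $h$ to bidder $i$ if some term not mentioning $i$ is satisfied, and offer $1$ otherwise.

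**Lemma 3.2.** *For $2\le h\le n$, this auction has at most $w$ exceptions and loss at most $3\sqrt{nh}$.*

*Proof.* If no term is satisfied, everyone is offered $1$. If a term is satisfied, everyone outside it is offered $h$, and the exceptions cost at most $hw$.

The number of satisfied terms is Poisson with mean $\mu=(1+\Delta/n)^w$. The common price is the worse of the two prices with probability at most $\mu$ if $\Delta<0$, and $e^{-\mu}$ if $\Delta>0$. Both bounds are at most $e^{-w|\Delta|/n}$, and the mistake costs $|\Delta|$. The loss is thus at most $hw+n/w\le3\sqrt{nh}$. ∎

#### 3.1.2 Derandomization

In this subsection the bids come from any set of at most $n$ values.

A *price tree* is a rooted tree in which every node carries a price and a finite ordered list of terms, one per child. A bid vector $b$ starts at the root and repeatedly *moves* along the first term that it satisfies. It stops when it satisfies none, and $P(b)$ is the price of the node where it stops.

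Our trees have a fixed *top* of depth at most $n$, possibly just the root. Some leaves of the top are *test nodes*, and so are all their descendants. A test node of price $p$ draws its list, together with the prices of its children, from a distribution $\mathcal L_p$, using fresh randomness. A move out of a test node is a *test move*. We require:

$(*)$ *Any fixed $b$, placed at a test node of any price, makes two or more moves with probability at most $n^{-12}$.*

We will mark each move of each vector as *firm* or *weak*. Bidder $i$ is *contested* at $b$ if some completion of $b_{-i}$ leaves the path of $b$ by a firm move, along a term that $b$ does not satisfy.

**Lemma 3.3.** *Assume $(*)$, and let $M\ge2$ and $r$ be integers with $M^r\ge n$. With probability at least $1/2$, all paths are finite and the moves can be marked so that for every $b$:*

1. *At most $r$ weak moves of $b$ are followed by two or more test moves. In particular, $b$ makes at most $r+2$ weak test moves.*
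2. *At most $rM$ bidders are contested at $b$.*

*Proof.* Some vector makes $2n$ test moves with probability at most $n^n\cdot n^{-12n}$. Outside this event all paths have length less than $3n$.

Consider pairs $(b,v)$ in which $v$ is a node on the path of $b$. Call a pair *$1$-heavy* if $b$ makes at least two test moves from $v$ on. Call it *$(k+1)$-heavy* if there are $M$ pairs $(y_j,v_j)$, all $k$-heavy, such that:

- each $y_j$ differs from $b$ in at most two bids;
- the $v_j$ are descendants of $v$ with pairwise disjoint subtrees.

We first show that an $(r+1)$-heavy pair is unlikely. Unfolding its definition gives a complete $M$-ary tree of pairs with $t=M^r\ge n$ leaves. These leaves are $1$-heavy, and their nodes have pairwise disjoint subtrees. Record the bid vector of every pair, and the depth of the node of every leaf pair. There are at most $n^n$ choices for the first vector, and at most $n^4$ for each of the at most $2t$ others. So there are at most $n^n n^{8t}(3n)^t\le n^{11t}$ records.

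Fix a record, and fix $t$ nodes of the recorded depths with disjoint subtrees. Whether the leaf vectors reach these nodes depends only on the lists of the nodes' proper ancestors. Given those lists the $t$ subtrees are independent, so by $(*)$ all $t$ pairs are $1$-heavy with probability at most $n^{-12t}$. For different choices of the nodes the events of reaching them are disjoint. Hence the record is realized with probability at most $n^{-12t}$, and some record is realized with probability at most $n^{-t}$.

Assume now that none is. The *rank* of a pair is the largest $k$ for which it is $k$-heavy, or $0$ if there is no such $k$. Ranks are at most $r$. They do not increase along a path, because being $k$-heavy passes from a node to its ancestors. Mark a move firm if the ranks before and after it are equal and positive, and weak otherwise.

A move followed by two test moves ends in a pair of positive rank. If it is weak, the rank drops. This proves item 1.

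For each $i$ contested at $b$, fix a completion $y_i$ that witnesses this by a firm move from $u_i$ to $v_i$. The term of $v_i$ fails at $b$ because of bidder $i$ alone, so the $v_i$ are distinct. They are off the path of $b$ and their parents are on it, so their subtrees are disjoint.

Suppose that $M$ of the pairs $(y_i,v_i)$ have the same rank $k$. Among them choose one with $u_i$ closest to the root. The other vectors differ from $y_i$ in at most two bids, so $(y_i,u_i)$ is $(k+1)$-heavy. This contradicts firmness. Since $1\le k\le r$, item 2 follows. ∎

Call $i$ *exempt* at $b$ if it is contested at $b$ or is a member of the term of a weak move of $b$.

**Claim 3.4.** *All completions of $b_{-i}$ at which $i$ is not exempt have the same path.*

*Proof.* Suppose that the paths of two completions $x,y$ differ. At their last common node one of them, say $y$, moves along a term that the other does not satisfy. Bidder $i$ is a member of that term. If the move is weak, $i$ is exempt at $y$. If it is firm, $i$ is contested at $x$. ∎

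The *auction of the tree* offers bidder $i$ the price $P(y)$, where $y$ is a completion of $b_{-i}$ at which $i$ is not exempt. If there is no such completion, $y$ is an arbitrary fixed one. By Claim 3.4, every exception to the common price $P(b)$ is exempt at $b$. Also, $i$ is not an exception if $P$ is constant on the completions of $b_{-i}$.

#### 3.1.3 Three Auctions from Trees

Return to bids in $\{1,h\}$ and put $D=\sqrt{nh\ln n}$. Note that $D/n\to0$ and $D/h\to\infty$.

The *shortfall* on $b$ is the revenue of the fixed price $P(b)$ minus the revenue of the auction. If $P(b)=1$, a low exception adds $1$ to the shortfall and a high exception subtracts $h-1$. If $P(b)=h$, the signs are reversed.

**Lemma 3.5.** *There is a constant $C=C(\gamma)\ge34$ such that the following holds whenever $|c|/D$ is bounded and $n$ is large. There are deterministic auctions $A^-_c$ and $A^+_c$, each with at most $CD$ exceptions and shortfall at most $CD$, whose common prices satisfy*

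$$P(b)=1\ \Rightarrow\ \Delta<c+2D,\qquad P(b)=h\ \Rightarrow\ \Delta>c-32D. \tag{1}$$

*Moreover:*

1. *The shortfall of $A^-_c$ is $O(\sqrt{nh})$ whenever $P(b)=1$.*
2. *The shortfall of $A^+_c$ is $O(\sqrt{nh})$ whenever $P(b)=h$.*
3. *There is a distribution $\mathcal A$ over deterministic auctions, each with at most $CD$ exceptions and loss at most $CD$, such that for every $b$ the positive part of the loss on $b$ has expectation $O(\sqrt{nh})$.*

*Proof.* **The tests.** A test node of price $1$ lists random high terms of width $w_1=\lceil D/h\rceil$, and its children have price $h$. It also draws $U$ uniformly from $[0,\sqrt{\ln n}]$. A test node of price $h$ lists random low terms of width $w_0=\lceil(h-1)D/h\rceil$, and its children have price $1$.

The lengths of the lists are Poisson. Their means are chosen so that, for a vector of excess $\Delta$, the numbers of satisfied terms have respective means

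$$\mu=e^{-U}\Big(\frac{n+\Delta}{n+c}\Big)^{w_1},\qquad \nu=\Big(\frac{n(h-1)-\Delta}{n(h-1)-c+30D}\Big)^{w_0}.$$

Here $\mu$ increases with $\Delta$ and $\nu$ decreases. At $\Delta=c+aD$, for bounded $a$, we have $\mu=n^{a+o(1)}$ and $\nu=n^{-a-30+o(1)}$.

Condition the first list on moving every vector with $\Delta\ge c+2D$, and the second on moving every vector with $\Delta\le c-32D$. Each of these events fails with probability at most $2^n\exp(-n^{2-o(1)})$. This defines $\mathcal L_1$ and $\mathcal L_h$, and gives (1) for every vector that stops at a test node.

Two consecutive test moves use one list of each kind. A move of the first kind has probability at most $n^{-15+o(1)}$ if $\Delta\le c-15D$, and otherwise the same bound holds for the second kind. Hence $(*)$ holds.

We apply Lemma 3.3 with $M=\lceil\sqrt{n/h}\rceil$ and $r=\lceil2/\gamma\rceil$. The weak test moves of a vector involve at most $(r+2)w_1$ high and $(r+2)w_0$ low bidders, whose bids sum to $O(D)$. The bids of the contested bidders sum to at most $hrM=O(\sqrt{nh})$.

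**Item 1.** Let $s=r+\lceil(r+2)w_0/(h-1)\rceil=O(D/h)$. The top of the tree *selects* the first $s$ high bidders, one per move. That is, after bidder $j$ is selected, the list consists of the terms "$b_i=h$" for $i>j$, in increasing order. All nodes of the top have price $1$, and those of depth $s$ are test nodes. A vector that stops earlier has $\Delta\le O(D)-n$, which agrees with (1).

Take the auction of such a tree, with one change. If the completion of $b_{-i}$ in which $i$ is high selects $i$ by a firm move, offer $i$ the price $h$. In that case $i$ is contested at the other completion. So at every vector, each exception is selected, contested, or a member of a weak test move. The bids of these bidders sum to $O(D)$, which bounds both the number of exceptions and the shortfall.

Suppose that $P(b)=1$. If $b$ makes no test move, every low exception is contested. Otherwise $b$ makes at least two test moves, so at least $s-r$ of its selections are firm. These gain $(h-1)(s-r)\ge(r+2)w_0$, which pays for all low members of weak test moves. In both cases the shortfall is at most $rM$.

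**Item 2.** Exchange the roles. The top has price $h$ and selects the first $r+\lceil(r+2)(h-1)w_1\rceil=O(D)$ low bidders, and a firmly selected bidder is offered $1$. A vector that stops before a test node has $\Delta\ge n-O(D)$. If $P(b)=h$ and $b$ makes a test move, the firm selections gain at least $(r+2)(h-1)w_1$, which pays for the high members of weak test moves. So the shortfall at price $h$ is at most $hrM$.

**Item 3.** Let $c=0$ and let the root be a test node of price $1$. Let $\mathcal A$ be the auction of the tree, conditioned on the event of Lemma 3.3. The loss on $b$ is at most the cost of using the worse common price, plus the sum of the bids of the exceptions. Both are $O(D)$, and by (1) both vanish if $|\Delta|>33D$. So assume $|\Delta|\le33D$.

The conditionings increase probabilities by at most a constant factor. Up to an event of probability $O(n^{-12})$, we have $P(b)=h$ exactly when $b$ satisfies a term of the root. It therefore suffices to compute with the unconditioned root list.

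If $\Delta<0$, the expected cost of the worse price is at most $|\Delta|e^{-w_1|\Delta|/n}\le n/w_1\le\sqrt{nh}$. If $0\le\Delta\le4\sqrt{nh}$, the cost is at most $4\sqrt{nh}$. If $\Delta>4\sqrt{nh}$, then

$$\ln\mu\ge \frac{w_1\Delta}{2n}-\sqrt{\ln n}\ge\frac{w_1\Delta}{4n},$$

and so $\Delta e^{-\mu}\le4n/w_1$.

Bidder $i$ is an exception only if $P$ differs on the two completions of $b_{-i}$. High terms are monotone, so the root list separates the completions with probability $\mathbb E[e^{-\mu}-e^{-\mu'}]$. Here $\mu\le\mu'$ are their two means, and $\sigma=\ln(\mu'/\mu)=O(w_1h/n)$. Replacing $\mu$ by $\mu'$ amounts to shifting $U$ by $\sigma$. The probability is therefore at most $\sigma/\sqrt{\ln n}=O(\sqrt{h/n})$. Since $\sum_ib_i=O(n)$, the exceptions cost $O(\sqrt{nh})$ in expectation. ∎

#### 3.1.4 Averaging the Loss

The auctions above may lose order $D$. We now bring the loss down to $O(\sqrt{nh})$.

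*Proof of Theorem 3.1(2).* Let $C$ be the constant of Lemma 3.5 for $\gamma/2$. Put $q=\lceil8/\gamma\rceil$ and $m=\lceil10^qCD\rceil=o(n)$. Call the last $m$ bidders the *dice*, and allow all of them to be exceptions.

Write $b=(x,z)$, where $z$ holds the bids of the dice. Let $\Delta$ and $\delta$ be the excesses of $x$ and $z$, so that $OPT(b)=n+(\Delta+\delta)^+$. For each $z$ we fix an auction $A_z$ for the other $n-m$ bidders. Lemma 3.5 applies to them, and its bounds remain valid with our slightly larger $D$.

- If $\delta<-m/4$, let $A_z=A^-_c$ with $c=(C+32)D$.
- If $\delta>m/4$, let $A_z=A^+_c$ with $c=-(C+2)D$.
- Otherwise draw $A_z$ from $\mathcal A$, independently for each $z$.

In the third case let $\ell_x(z)$ be the positive part of the loss of $A_z$ on $x$. In the first two let $\ell_x(z)=0$. Writing $A_z(x)$ for the revenue, we claim that

$$A_z(x)+OPT(z)\ \ge\ OPT(b)-\ell_x(z)-O(\sqrt{nh}). \tag{2}$$

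In the third case this follows from $OPT(x)+OPT(z)\ge OPT(b)$. In the other two it follows from $(C+34)D\le m/4$ and the table below.

| Dice | Common price | By (1) | The left side of (2) is at least |
|---|---|---|---|
| $\delta<-m/4$ | $1$ | $\Delta<m/4$ | $n-O(\sqrt{nh})$ |
| $\delta<-m/4$ | $h$ | $\Delta>CD$ | $n+\Delta-CD$ |
| $\delta>m/4$ | $h$ | $\Delta>-m/4$ | $n+\Delta+\delta-O(\sqrt{nh})$ |
| $\delta>m/4$ | $1$ | $\Delta<-CD$ | $n+\delta-CD$ |

It remains to collect $OPT(z)+\ell_x(z)-O(\sqrt{nh})$ from the dice.

Let $S(z)=\sum_iz_i$, and let $z^i$ be $z$ with bid $i$ flipped. Consider the random walk that moves from $z$ to $z^i$ with probability $z_i/S(z)$, and let $Q$ be its transition matrix.

A walk of $q$ steps that ends at $z'$ stays within distance $q$ of $z'$, and at least half of its steps approach $z'$. Each such step has probability at most $qh/m\le qn^{-\gamma/2}$. Hence all entries of $Q^q$ are at most $2^q(qh/m)^{q/2}=O(n^{-2})$.

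Thus $(Q^q\ell_x)(z)$ is an average, with weights $O(n^{-2})$, of independent variables in $[0,CD]$ whose means are $O(\sqrt{nh})$. By Hoeffding's inequality it exceeds its mean by $\sqrt{nh}$ with probability $\exp(-\Omega(n^2/\ln n))$. We may therefore fix the auctions $A_z$ so that

$$(Q^q\ell_x)(z)=O(\sqrt{nh})\quad\text{for all }2^n\text{ vectors }(x,z). \tag{3}$$

Fix $x$, on which the prices of the dice may depend, and define

$$\alpha=\frac4m\sum_{j=0}^{q-1}10^jQ^j\ell_x .$$

By the choice of $m$ we have $0\le\alpha\le1/2$. Price die $i$ as follows. For each of the two completions $y$ of $z_{-i}$, offer $y_i$ with probability $\alpha(y)$. With the remaining probability follow the auction of Lemma 3.2, run on the dice alone.

If die $i$ pays $\rho_i\le z_i$ in expectation in that auction, it now pays at least $\alpha(z)z_i+(1-\alpha(z))\rho_i-\alpha(z^i)z_i$. The expected revenue from the dice is therefore at least

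$$OPT(z)-3\sqrt{mh}+\alpha(z)\big(S(z)-OPT(z)\big)-S(z)\,(Q\alpha)(z).$$

If $|\delta|>m/2$, then $\ell_x$, $\alpha$ and $Q\alpha$ vanish at $z$, because $qh\le m/4$. Otherwise let $k$ be the number of high dice, so that $m/2\le hk\le3m/2$. Then $S(z)\le5m/2$ and $S(z)-OPT(z)=\min\{(h-1)k,\,m-k\}\ge m/4$. The last two summands above then total at least

$$\frac m4\,\alpha(z)-\frac{5m}2\,(Q\alpha)(z)=\ell_x(z)-10^q(Q^q\ell_x)(z).$$

By (3), the dice pay the required amount in expectation in both cases.

Finally we remove their randomness. For fixed $x$, the revenue at each $z$ is an affine function of the probabilities of offering $h$. Each probability appears at two vectors, with coefficients $-1$ and $h-1$. The Rounding Theorem gives deterministic offers that lose at most $h$ more at every $z$. By (2), the resulting auction has loss $O(\sqrt{nh})$, and it has at most $m+CD=O(D)$ exceptions. ∎

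**Informal Remark.** The factor $\sqrt{\log n}$ arises because a test must move *every* vector whose price is badly wrong, and almost never move one whose price is clearly right. The expected number of satisfied terms must then vary by a power of $n$, whereas a constant factor is enough in Lemma 3.2. We show next that no other construction avoids this cost.

### 3.2 A Lower Bound

*Level $t$* is the set of vectors with $t$ high bids. An *edge* joins two vectors that differ in one bid. The first lemma says that a set with a sparse boundary cannot die out quickly.

**Lemma 3.6.** *Let $0<\beta\le1/400$ and $1/\beta\le t_0<t_1\le n$. Let $H$ be a set of vectors that contains at least $100/101$ of level $t_1$ and misses level $t_0$. Consider the edges within levels $t_0,\dots,t_1$ whose upper end is in $H$ and whose lower end is not. Suppose that each is charged to one of its ends, so that every vector is charged at most a $\beta$ fraction of its upward edges and at most a $\beta$ fraction of its downward edges. Then*

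$$t_1-t_0\ge\frac1{50\beta}\ln\frac1{400\beta}.$$

*Proof.* Norms and inner products refer to the uniform distribution on a level. For a function $\psi$ on level $t$, let $T\psi$ be the function on level $t-1$ that averages $\psi$ over upper neighbors. The adjoint $T^*$ averages over lower neighbors.

On level $s$, let $W$ average over all exchanges of a high bid with a low one. Counting two-step walks gives the standard identities

$$I-T^*T=\frac{n-s}{n-s+1}(I-W),\qquad I-TT^*=\frac s{s+1}(I-W).$$

Hence, for a function $\phi$ on a level $s$ with $1/\beta\le s<n$,

$$\|\phi\|^2-\|T\phi\|^2\le(1+\beta)\big(\|\phi\|^2-\|T^*\phi\|^2\big). \tag{4}$$

Call a nonzero function $\psi$ on a level *$\lambda$-good* if

$$\|T\psi\|^2\ge(1-\lambda)\|\psi\|^2\qquad\text{and}\qquad\|\psi 1_{\bar H}\|^2\le\frac\beta\lambda\,\|\psi1_H\|^2 .$$

The constant function on level $t_1$ is $100\beta$-good, and level $t_0$ has no good function. We show that if $100\beta\le\lambda\le1/4$, then a $\lambda$-good function on level $t>t_0$ yields a $(1+50\beta)\lambda$-good function on level $t-1$. This forces $100\beta(1+50\beta)^{t_1-t_0}>1/4$, which proves the lemma.

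Let $\psi$ be $\lambda$-good with $\|\psi\|=1$, and put $\theta=\|\psi1_{\bar H}\|^2\le\beta/\lambda\le1/100$. Write

$$g=T\psi=g1_H+\eta+\zeta .$$

Here, for $x\notin H$, the value $\eta(x)$ is the part of the average $g(x)$ that comes from edges charged to $x$, and $\zeta(x)$ is the rest. Both vanish on $H$.

An edge counted in $\zeta$ has its upper end outside $H$ or is charged to that end. By Jensen's inequality, $\|\zeta\|^2\le\theta+\beta$.

For a random edge with lower end $x$ and upper end $y$, we have $\mathbb E(\psi(y)-g(x))^2=1-\|g\|^2\le\lambda$. Using Cauchy–Schwarz and then $\psi(y)^2\le2(\psi(y)-g(x))^2+2g(x)^2$, we get

$$\|\eta\|^2\le\beta\,\mathbb E\big[\psi(y)^2\,1_{\text{the edge is charged to }x}\big]\le\beta(2\lambda+2\beta)\le4\beta\lambda .$$

In particular $\|\eta\|\le\lambda/5$. Define

$$\phi=g1_H+(1-3\lambda)\zeta .$$

We check the second condition of goodness first. We have

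$$\|\phi1_H\|^2\ge1-\lambda-(\|\zeta\|+\|\eta\|)^2\ge1-\theta-2\lambda\ge(1-\theta)(1-3\lambda)>0,$$

and therefore

$$\frac{\|\phi1_{\bar H}\|^2}{\|\phi1_H\|^2}\le(1-3\lambda)\frac{\theta+\beta}{1-\theta}\le(1-3\lambda)(1+2\lambda)\frac\beta\lambda\le\frac{\beta}{(1+50\beta)\lambda}.$$

For the first condition, note that $\|g-\phi\|^2\le2\|\eta\|^2+18\lambda^2\|\zeta\|^2\le44\beta\lambda$. Since $\langle T^*\phi,\psi\rangle=\langle\phi,g\rangle$, projecting $g$ on the line spanned by $\phi$ gives

$$\frac{\|T^*\phi\|^2}{\|\phi\|^2}\ge\frac{\langle\phi,g\rangle^2}{\|\phi\|^2}\ge\|g\|^2-\|g-\phi\|^2\ge1-(1+44\beta)\lambda .$$

Now apply (4) and use $(1+\beta)(1+44\beta)\le1+50\beta$. ∎

**Lemma 3.7.** *Let $h\ge2$. Suppose that a deterministic bi-valued auction has loss $L$ and at most $d$ exceptions, where $d\ge1$, and that $B=\max\{L+d,\sqrt{nh}\}\le n/2000$. If $\frac4n\min\{B,hd\}\le\beta\le\frac1{400}$, then*

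$$B\ge\frac{h}{10^5\beta}\ln\frac1{400\beta}.$$

*Proof.* Replace every price that is at most $1$ by $1$, and every other price by $h$. This lowers no payment and creates no exception. Each edge now carries a price, the one offered to the bidder whose bid changes. Let $H$ be the set of vectors with common price $h$. Note that $h\le B^2/n\le B/2000$.

**The lower level.** Suppose that $b\in H$ has $a$ high exceptions. Its revenue is at most $hn_h-(h-1)a+d$ and at least $\max\{n,hn_h\}-L$. Hence

$$hn_h\ge n-B\qquad\text{and}\qquad a\le\min\{d,\,2B/h\}.$$

So $H$ misses level $t_0=\lceil(n-B)/h\rceil-1$, and $t_0\ge n/(2h)\ge1/\beta$.

**The upper level.** Let $p_t$ be the fraction of edges priced $1$ between levels $t$ and $t+1$. The average revenue on level $t$ is $ht-(h-1)t\,p_{t-1}+(n-t)p_t$, and it is at least $ht-L$. Rearranging,

$$(n-t)(p_t-p_{t-1})\ge(ht-n)\,p_{t-1}-L .$$

There are at least $499B/h$ levels $t$ with $500B\le ht-n\le1000B$, and all of them satisfy $t\le3n/4$. If all had $p_{t-1}\ge1/250$, then $p_t$ would grow by at least $B/n$ at each of them. The total growth would be at least $499B^2/(nh)>1$, which is impossible.

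So for one of these $t$, the level $t_1=t-1$ has $p_{t_1}<1/250$. A vector of this level outside $H$ has at least half of its upward edges priced $1$. Hence $H$ contains at least $124/125$ of level $t_1$. Also $0<t_1-t_0\le1001B/h$.

**The charges.** Charge each edge that descends out of $H$ to the end at which its bidder is an exception. An upper end is charged at most $\min\{d,2B/h\}$ of its at least $n/(2h)$ downward edges. A lower end is charged at most $d$ of its at least $n/4$ upward edges. Both fractions are at most $\beta$, and Lemma 3.6 gives the result. ∎

*Proof of Theorem 3.1(3).* We may assume that $d\ge1$ and $B\le\sqrt{nh\ln n}$. Take $\beta=4B/n\le4n^{-\gamma/2}\sqrt{\ln n}$. Lemma 3.7 gives $B^2=\Omega(nh\log n)$. In particular $B>\sqrt{nh}$, so $B=L+d$. ∎

## 4 Multi-valued Auctions

Price trees do not depend on there being only two values.

**Theorem 4.1.** *Let $n$ be large and let $d$ be an integer with $2\le d\le\sqrt n$. For bids in $[0,h]$:*

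1. *Some deterministic auction with at most $d$ exceptions has loss $O\Big(\dfrac{hn\log^2n}{d\log d}\Big)$.*
2. *Every deterministic auction with at most $d$ exceptions has loss $\Omega\big(hn\min\{1,(\log n)/d\}\big)$.*

*In particular, for fixed $\gamma>0$ and $n^\gamma\le d\le\sqrt n$, the optimal loss is $\Theta(hn\log n/d)$.*

*Proof.* **Item 1.** Scale so that $h=1$, and round the bids down to $V=\{0,\frac1n,\dots,\frac{n-1}n\}$. This costs at most $1$.

If $d\ln d\le K\ln^2n$ for a large absolute constant $K$, then offering $0$ to everyone meets the bound. Otherwise put

$$M=\lceil\sqrt d\rceil,\qquad r=\lceil\log_Mn\rceil,\qquad w=\lfloor d/(2r+4)\rfloor .$$

Then $r\le3\ln n/\ln d\le\sqrt d/8$. So $(r+2)w+rM\le d$ and $w=\Omega(d\log d/\log n)$.

The tests favor good prices exponentially, as in the exponential mechanism [13]. At a node of price $p$, for each $p'\in V$, draw a Poisson number of terms with mean $2^wn^{-45}$, leading to children of price $p'$. Each such term consists of $w$ independent conditions

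$$p'\,1[b_i\ge p']-p\,1[b_i\ge p]\ \ge\ \tau,$$

where $i$ is a uniform bidder and $\tau$ is uniform in $[-1,1]$. Order the whole list at random.

Fix $b$, and let $g(p)\in[0,n]$ be $OPT(b)$ minus the revenue of the fixed price $p$. The numbers of satisfied terms leading to the various prices $p'$ are independent Poisson variables with means

$$\mu_{p'}=n^{-45}\Big(1+\frac{g(p)-g(p')}n\Big)^w .$$

Let $p^*$ be an optimal price and put $u=(n\ln n)/w$. If $g(p)\ge94u$, then $\mu_{p^*}\ge n^{-45}e^{wg(p)/(2n)}\ge n^2$. Condition the list on moving every $b$ with $g(p)\ge94u$. This event has probability at least $1-n^ne^{-n^2}\ge1/2$.

Before conditioning, a move to a given $p'$ with $g(p')\ge30u$ has probability at most $\mu_{p'}/\mu_{p^*}\le e^{-wg(p')/(2n)}\le n^{-15}$. From a price with $g<30u$, the probability of moving at all is at most $n\cdot n^{-45}\cdot n^{30}$. So after conditioning, two moves have probability at most $4n^{-14}$, and $(*)$ holds.

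Let the root be a test node and apply Lemma 3.3. The auction of the tree has at most $(r+2)w+rM\le d$ exceptions, and $g(P(b))<94u$ for every $b$. Its loss is at most $94u+d+1$, as required.

**Item 2.** Restrict the bids to $\{h/2,h\}$ and scale them to $\{1,2\}$. Let $L$ be the scaled loss and $B=\max\{L+d,\sqrt{2n}\}$. If $B>n/2000$, then $L=\Omega(n)$. Otherwise Lemma 3.7 with $\beta=8d/n$ gives $B=\Omega(n\log n/d)$. Since $d\le\sqrt n$, this exceeds both $\sqrt{2n}$ and $2d$. Hence $L=\Omega(n\log n/d)$. ∎

## 5 Discussion

Ben-Zwi and Newman [4] ask when auctions can be derandomized exactly. Theorem 3.1 shows that, already for two values, no derandomization preserves the order of both the loss and the number of exceptions.

Two questions remain. First, for a loss of $\varepsilon hn$ with a small constant $\varepsilon$, our bounds on the number of exceptions are $\Omega(\log n)$ and $O(\log^2n/\log\log n)$. The gap comes from the number of ranks in Lemma 3.3, and we do not know which bound is correct. Second, our trees use fresh randomness at every node. It would be interesting to find an explicit polynomial time auction with the same guarantees.
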